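# Optimality of Daubechies Wavelets for Denoising Very Sparse α-Stable Processes of Integer Order

Claude

*Autonomous unpublished manuscript*

***Abstract*— The error of the coefficient-wise wavelet denoising of a symmetric-α-stable self-similar process of order γ is known to be a monotone function of $\int|\phi|^\alpha$, where $\phi$ is the γth-order integral of the mother wavelet. For small α, we study the minimum of this criterion over all real orthonormal dyadic wavelets, with no assumption of compact support or multiresolution structure. If γ is an integer $N$, there is a threshold $\alpha_N>0$ below which the minimum is attained, and only by Daubechies wavelets with $N$ vanishing moments. The minimal value tends to $2N-1$ as $\alpha\to0$. If $\gamma>\frac12$ is not an integer, the infimum tends to infinity. For $\gamma=N$, every Daubechies wavelet of order $N$ is also a strict local minimizer for all $\alpha<1$. The threshold $\alpha_N$ is not explicit, and it necessarily tends to zero as $N$ grows.**

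***Index Terms*— Daubechies wavelets, α-stable processes, self-similarity, denoising, optimal bases, refinable functions.**

## I. Introduction

Integrating a symmetric-α-stable (SαS) white noise γ times produces a self-similar process [2]. The order γ sets the type of its singularities. The index $\alpha\in(0,2]$ sets its sparsity: the smaller α is, the more a few singularities dominate the others.

Pad, Alishahi, and Unser [1] studied the removal of white Gaussian noise from such a process by scalar estimators acting on orthonormal wavelet coefficients. They showed that the error depends on the wavelet only through the $L_\alpha$-(pseudo)norm of its γth-order integral. They optimized this criterion within the Meyer family and, for $\gamma=1$, compared the outcome numerically with Daubechies wavelets. Short wavelets won for small α. Earlier experiments on a discrete first-order model had singled out the Haar transform, and higher orders were left for future work [3]. At the Gaussian end, the optimality of ideal filters is classical [4].

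We ask which of *all* orthonormal wavelets is best for a very sparse process of a given order. One might expect the optimum to vary with α and, at best, to approach a known wavelet as $\alpha\to0$. We prove that, for every integer order, it becomes exactly a Daubechies wavelet at a positive value of α and stays in that finite family from there on. For fractional orders $\gamma>\frac12$, no choice of wavelets keeps the criterion bounded as $\alpha\to0$.

The closest classical result is that the filters of Daubechies are the shortest finite orthonormal filters with $N$ vanishing moments [5]. It is complemented by theorems that derive a multiresolution analysis (MRA) from localization and regularity [6], [7]. These results leave our question open for three reasons. First, as $\alpha\to0$, the criterion sees the measure of a support and not its diameter. Second, a competitor may depend on α, may consist of pieces that drift apart, and need not come from an MRA (see [9] on such wavelets). Third, optimality in the limit does not imply optimality at any positive α.

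Two auxiliary theorems address these points. The first classifies the limits of competitive wavelets. It follows separating pieces in the spirit of concentration-compactness [10], and it uses Benedicks' observation that periodization turns a support of finite measure into trigonometric polynomials [11]. The second shows that a Daubechies wavelet cannot be perturbed without leaving its support.

Section II collects the facts that we need, and Section III states the problem. The auxiliary theorems are in Sections IV and V, and the main result is in Section VI. Technical proofs are in the appendices.

## II. Notations and Preliminaries

### A. Notations

We write $\hat f(\omega)=\int f(x)\mathrm e^{-\mathrm j\omega x}\mathrm dx$ and $z=\mathrm e^{-\mathrm j\omega}$. For a $2\pi$-periodic $p$, we set $p^\pi(\omega)=p(\omega+\pi)$ and $p^\uparrow(\omega)=p(2\omega)$. If $p$ is a rational function of $z$ with real coefficients, $p[z]$ is its value at a complex $z$, and $|p|^2$ stands for $p[z]p[1/z]$. The *hull* of a function is the convex hull of its support. Sobolev spaces are denoted by $H^\tau$, and $C$ is a constant that may change from line to line.

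We use the following consequence of the theorems of Lindelöf and Titchmarsh [17].

*Division rule:* Let $u_1$ and $u_2$ be nonzero compactly supported distributions such that $\hat u_1/\hat u_2$ is entire and $2\pi$-periodic. Then this quotient has exponential type, so it is a Laurent polynomial $\sum c_kz^k$. The hull of $u_1$ is the sum of the hulls of $u_2$ and $(c_k)$.

### B. Orthonormal Wavelets

A *wavelet* is a real $\psi\in L_2(\mathbb R)$ such that $\{2^{i/2}\psi(2^i\cdot-k)\}_{i,k\in\mathbb Z}$ is an orthonormal basis. By [8, Chs. 3 and 7], for almost every ω,

$$\sum_{i\in\mathbb Z}|\hat\psi(2^i\omega)|^2=1,\tag{1}$$

$$\sum_{k\in\mathbb Z}\hat\psi\big(2^i(\omega+2\pi k)\big)\overline{\hat\psi(\omega+2\pi k)}=\begin{cases}1,&i=0\\0,&i\ge1.\end{cases}\tag{2}$$

Define $v_i(\omega)=\big(\hat\psi(2^i(\omega+2\pi k))\big)_k\in\ell_2(\mathbb Z)$ and

$$G=\|v_1\|^2,\qquad S(\omega)=\sum_{i\ge1}|\hat\psi(2^i\omega)|^2,\qquad \Delta(\omega)=\sum_kS(\omega+2\pi k).$$

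The function Δ has mean 1 and equals almost everywhere the dimension of the span of $\{v_i\}_{i\ge1}$. The wavelet comes from an MRA if and only if $\Delta=1$ almost everywhere. In that case, $S$ is the squared modulus of the Fourier transform of the scaling function [7], [8, Ch. 7].

Equation (2) gives $G+G^\pi=1$. Where $\Delta(\omega)=1$, the $v_i$ are collinear, so that

$$|\hat\psi(2\omega+4\pi k)|^2=G(\omega)S(\omega+2\pi k).\tag{3}$$

If also $G(\omega)\ne0$, then $v_2=mv_1$ for a scalar $m(\omega)$. When this holds at both ω and $\omega+\pi$, we have

$$mG+m^\pi G^\pi=0,\qquad |m|^2G=G^\uparrow G^\pi.\tag{4}$$

The first identity is (2) for $i=1$ at $2\omega$. The second follows by eliminating $m^\pi$ from $G^\uparrow=|m|^2G+|m^\pi|^2G^\pi$.

### C. Daubechies Wavelets

Let $G_N(\omega)=c_N\int_0^\omega\sin^{2N-1}t\,\mathrm dt$, normalized by $G_N(\pi)=1$. This trigonometric polynomial has degree $2N-1$, satisfies $G_N+G_N^\pi=1$, and has no real zeros outside $2\pi\mathbb Z$. Take a real Laurent polynomial $h$ with $|h|^2=G_N^\pi$ and $h[1]=1$, take an odd integer $k$, and set

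$$\hat g(\omega)=\prod_{i\ge1}h(2^{-i}\omega),\qquad d=\pm z^k\overline{h^\pi},\qquad\hat\psi(2\omega)=d(\omega)\hat g(\omega).\tag{5}$$

We denote the set of these ψ by $\mathcal D_N$. By [5], each is a wavelet with $N$ vanishing moments, the hulls of ψ and $g$ have length $2N-1$, and $g$ has orthonormal shifts. Here $G=G_N$, and $S(\omega)=\hat g(\omega)\hat g(-\omega)$ is entire. Orthonormality and compact support give

$$\sum_kS(\zeta+2\pi k)=1\quad\text{for all }\zeta\in\mathbb C.\tag{6}$$

Up to sign, integer shift, and reflection, $\mathcal D_N$ is finite, and it has a single element for $N\le3$.

## III. Problem Formulation

Let $\mathrm D^\gamma s=w$, where $w$ is an SαS white noise of dispersion $a^\alpha$ and $\gamma>\frac12$. We observe $s$ in white Gaussian noise of variance $\sigma^2$. For a wavelet ψ, define

$$\hat\phi(\omega)=\frac{\hat\psi(\omega)}{(\mathrm j\omega)^\gamma},\qquad Q_\alpha^\gamma(\psi)=\int_{\mathbb R}|\phi(x)|^\alpha\mathrm dx,$$

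with $Q_\alpha^\gamma(\psi)=\infty$ if $\hat\phi\notin L_2$. According to [1, (56)], the best coefficient-wise denoiser has the mean averaged estimation error

$$\mathrm{MAEE}(\psi)=\sum_{i\in\mathbb Z}2^i\,\mathrm{MMSE}\Big(2^{i(\frac12-\frac1\alpha-\gamma)}a\,Q_\alpha^\gamma(\psi)^{1/\alpha},\sigma\Big).\tag{7}$$

Here, $\mathrm{MMSE}(t,\sigma)$ is the scalar minimum mean-square error for an SαS input of dispersion $t^\alpha$. It increases with $t$ [1, Thm. 2].

In [1], (7) is identified with a time average under decay and moment conditions. As in [1, Remark 2], we take the wavelet-domain error itself as the measure of performance, which admits every wavelet with a finite criterion. A minimizer of $Q_\alpha^\gamma$ then minimizes (7) for all $a$ and σ. We therefore study

$$q_\alpha^\gamma=\inf\{Q_\alpha^\gamma(\psi):\psi\text{ is a wavelet}\}.$$

## IV. Wavelets With a Bounded Criterion in the Sparse Limit

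We start with two lemmas, which are proved in Appendix A. The first is a counting version of the Strang–Fix conditions [12].

*Lemma 1:* For $x$ in a set $X\subset\mathbb R$, let $P_x(\omega)=\sum_{l\in\mathbb Z}c_l(x)\mathrm e^{-\mathrm j\omega(x+l)}$ be a finite sum. Suppose that the derivatives of $P_x$ of order less than $2N$ at $\omega=0$ do not depend on $x$. Then, for all but countably many $x$, either $P_x=0$ or $P_x$ has at least $2N$ terms.

The second combines known ideas on factorization [13] and local linear independence [14]–[16]. We prove it in the form that we need.

*Lemma 2:* Let $u\in L_2$ be real, nonzero, and compactly supported. Suppose that $\hat u(2\omega)=m(\omega)\hat u(\omega)$, where $m$ is rational in $z$. Then there are real Laurent polynomials $d,h$ and a real $g\in L_2$ such that:

1) $\hat u=d\hat g$, $\ \hat g(2\omega)=h(\omega)\hat g(\omega)$, and $\hat g(0)=1$.
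2) $h$ is a polynomial of degree $L$ with $h[0]\ne0$, it is coprime to $h^\pi$, and $g$ has hull $[0,L]$.
3) Up to a null set, $\{u\ne0\}=\bigcup_{k:\,d_k\ne0}[k,k+L]$.

In particular, every $\psi\in\mathcal D_N$ is nonzero almost everywhere on its hull.

A weak derivative vanishes almost everywhere on the zero set of the function. Hence, the $N$-fold integral of a Daubechies wavelet is also nonzero almost everywhere on its hull, and

$$\lim_{\alpha\to0}Q_\alpha^N(\psi)=2N-1,\qquad\psi\in\mathcal D_N.\tag{8}$$

*Theorem 1:* Let $\gamma>\frac12$ and $\alpha_n\to0$, and let $\psi_n$ be wavelets with $\sup_nQ_{\alpha_n}^\gamma(\psi_n)<\infty$.

1) The order γ is an integer $N$.
2) If $\limsup_nQ_{\alpha_n}^N(\psi_n)\le2N-1$, then, after integer shifts, a subsequence of $(\phi_n)$ converges in $L_1$ to the $N$-fold integral of a member of $\mathcal D_N$.

The proof is in Appendix B.

## V. Local Optimality of Daubechies Wavelets

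For $\alpha<1$, a perturbation of size ε outside the support of $\phi$ costs about $\epsilon^\alpha$, while a perturbation inside gains only $o(\epsilon^\alpha)$. The difficulty is to show that every admissible perturbation has a substantial part outside, and that this part is not confined to thin spikes.

*Theorem 2:* Let $\gamma=N\in\mathbb N$, $\psi\in\mathcal D_N$, and $0<\beta<1$. There is $r>0$ such that every wavelet $\tilde\psi$ whose $N$-fold integral satisfies $0<\|\tilde\phi-\phi\|_1<r$ obeys

$$Q_\alpha^N(\tilde\psi)>Q_\alpha^N(\psi)\quad\text{for all }\alpha\in(0,\beta].$$

The proof is in Appendix C. It matters below that $r$ does not shrink as $\alpha\to0$.

## VI. Optimal Wavelets for Very Sparse Processes

*Theorem 3:*

1) For every $N\in\mathbb N$, there is $\alpha_N>0$ such that, for $0<\alpha<\alpha_N$, the infimum $q_\alpha^N$ is attained and every minimizer belongs to $\mathcal D_N$. Moreover, $q_\alpha^N\to2N-1$ as $\alpha\to0$.
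2) If $\gamma>\frac12$ is not an integer, then $q_\alpha^\gamma\to\infty$ as $\alpha\to0$.

*Proof:* Part 2 restates Part 1 of Theorem 1.

For Part 1, note that $Q_\alpha^N$ takes finitely many values on $\mathcal D_N$. If the first claim fails, there are $\alpha_n\to0$ and wavelets $\psi_n\notin\mathcal D_N$ with

$$Q_{\alpha_n}^N(\psi_n)\le\min_{\mathcal D_N}Q_{\alpha_n}^N.\tag{9}$$

By (8) and Theorem 1, we may assume that $\phi_n\to\phi$ in $L_1$ for some $\psi\in\mathcal D_N$. Since $\mathcal D_N$ is invariant under integer shifts, $\phi_n\ne\phi$. Theorem 2 with $\beta=\frac12$ then contradicts (9). The limit follows from (8). ∎

For $N=2$ and $N=3$ and $\alpha<\alpha_N$, the four-tap and six-tap Daubechies wavelets are thus the unique minimizers up to sign, integer shift, and reflection. For larger $N$, the problem reduces to comparing finitely many spectral factors.

*Remark 1:* Theorem 1 applies to a constant sequence. For any wavelet with $\phi\in L_2$, it shows that $\{\phi\ne0\}$ has infinite measure if $\gamma>\frac12$ is fractional. If $\gamma=N$, the measure is at least $2N-1$, with equality only on $\mathcal D_N$.

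The next result, proved in Appendix D, limits how far Theorem 3 can be strengthened.

*Proposition 1:* Let $0<\alpha\le1$.

1) For all sufficiently large $N$, a Meyer wavelet has a smaller $Q_\alpha^N$ than every member of $\mathcal D_N$. Hence, $\alpha_N\to0$.
2) For $\gamma>\frac12$, we have $q_\alpha^\gamma\le C_\gamma/\alpha$, where $C_\gamma$ depends only on γ.

## VII. Summary and Conclusion

We studied the denoising criterion of [1] over all real orthonormal dyadic wavelets. For a process of integer order $N$ and sufficiently small α, a Daubechies wavelet of order $N$ is exactly optimal at every noise level. This gives a statistical characterization of a family that was constructed on algebraic grounds. For fractional orders $\gamma>\frac12$, the best value of the criterion diverges as $\alpha\to0$, at most like $1/\alpha$. Because the argument rests on compactness, it gives neither a numerical value of $\alpha_N$ nor the exact rate of this divergence.

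## Appendix A
## Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The functional $\lambda(p)=\sum_lc_l(x)p(x+l)$ on polynomials of degree less than $2N$ does not depend on $x$. Suppose that, for infinitely many $x$, the support of $(c_l(x))$ is one set $A$ with $0<|A|<2N$. Then λ annihilates infinitely many translates of $\prod_{l\in A}(t-l)$. These span the polynomials of degree at most $|A|$. Lagrange interpolation then gives $c_l(x)=0$ for all $l\in A$, a contradiction. As there are countably many sets $A$, the lemma follows. ∎

*Proof of Lemma 2:* Let $U_x=\sum_ku(x+k)z^k$. The smallest space that contains $U_x$ for almost every $x\in[0,1)$ is finite-dimensional. Let $d$ be the greatest common divisor of its elements, and let $E$ be this space divided by $d$. The elements of $E$ have no common zero in $\mathbb C\setminus\{0\}$.

Define the compactly supported $g\in L_2$ by $V_x=\sum_kg(x+k)z^k=U_x/d$. Then $\hat u=d\hat g$ and $\hat g(2\omega)=h\hat g$ with $h=md/d^\uparrow$. Equivalently,

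$$V_{x/2}^\uparrow+zV_{(x+1)/2}^\uparrow=2hV_x.\tag{10}$$

Thus, $hE$ consists of Laurent polynomials, and so $h$ is one. If $h$ vanished at $\pm z_0\ne0$, then (10) would make $z_0^2$ a common zero of $E$. After an integer shift of $g$, we may therefore assume that $h$ is as in Part 2. Comparing endpoints in the refinement equation shows that $g$ has hull $[0,L]$.

We have $h[1]=2^\nu$, where $\nu\ge0$ is the order of $\hat g$ at 0. The Riemann–Lebesgue lemma, applied along $2^i2\pi k$, forces $\hat g(2\pi k)=0$ for $k\ne0$. Since $z=1$ is not a common zero of $E$, we get $\hat g(0)\ne0$, and we normalize it to 1.

Define $T_0,T_1$ on Laurent polynomials by $(T_0p)^\uparrow+z(T_1p)^\uparrow=2hp$, so that $V_{(x+e)/2}=T_eV_x$. Both maps preserve the space $\mathcal P\supset E$ of polynomials of degree less than $L$. They are invertible on $\mathcal P$: if $T_ep=0$, then $hp=\pm h^\pi p^\pi$, so $h^\pi$ divides $p$ and $p=0$.

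Next, we show that $E=\mathcal P$. Some element of $E$ has degree $L-1$, so $z^{1-L}E$ generates the unit ideal of $\mathbb R[z^{-1}]$. Hence, $\mathcal P\subset\sum_{0\le k<2^i}z^{-k}E$ for large $i$. Since $z^{-k}V_x=V_{x+k}$, the map $T_0^i$ sends this sum into $E$. Therefore, $\mathcal P=T_0^i\mathcal P\subset E$.

Suppose now that a functional $\lambda\ne0$ on $\mathcal P$ annihilates $V_x$ on a subset of $[0,1)$ of positive measure. Zooming in on dyadic intervals at a density point gives nonzero functionals $\lambda T_{e_1}\cdots T_{e_i}$ that annihilate $V_x$ on sets of measure tending to 1. A limit point of their normalizations annihilates $E=\mathcal P$, which is impossible. Since $u(x+l)=\sum_{k=0}^{L-1}d_{l-k}g(x+k)$ for $x\in[0,1)$, Part 3 follows.

For $\psi\in\mathcal D_N$ and $\hat u=\hat\psi(2\cdot)$, (6) shows that the greatest common divisor is the $d$ of (5). Its extreme exponents differ by $L=2N-1$, so the union in Part 3 is an interval. ∎

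## Appendix B
## Proof of Theorem 1

### A. Uniform Bounds

Assume that $\alpha_n\le\frac12$. Set $f_n=2^{\gamma-1}\phi_n(\cdot/2)$, so that $\hat f_n(\omega)=\hat\psi_n(2\omega)/(\mathrm j\omega)^\gamma$. The norm $\|\mathrm D^\gamma f_n\|_2$ is constant. The Gagliardo–Nirenberg inequality and the hypothesis give

$$\|f_n\|_\infty\le C\|f_n\|_2^{1-\frac1{2\gamma}},\qquad\|f_n\|_2^2\le C\|f_n\|_\infty^{2-\alpha_n}.$$

Thus, $(f_n)$ is bounded in $L_\infty$, $L_1$, and $H^\gamma$, and it is uniformly equicontinuous. By (1), $\int|\omega|^{2\gamma-1}|\hat f_n|^2=2\log2$. Hölder's inequality then bounds $\|f_n\|_2$, and hence $\|f_n\|_\infty$, away from zero.

For $t\le1$, the truncations $r_{n,t}=\min(|f_n|,t)$ satisfy $\|r_{n,t}\|_1\le C\sqrt t$. They are bounded in $H^\tau$ for $\frac12<\tau<\min(\gamma,1)$. By interpolation, they tend to zero in these spaces as $t\to0$, uniformly in $n$. The Sobolev sampling inequality gives

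$$\lim_{t\to0}\ \sup_{n,x}\ \sum_lr_{n,t}(x+l)^2=0.\tag{11}$$

### B. The Limit Object

Fix a free ultrafilter on $\mathbb N$. In this appendix, limits in $n$ and the phrase "for most $n$" refer to it. Let $\mathbb Z^*$ be the ordered group of integer sequences $k=(k_n)$, two of which are identified when they agree for most $n$. It contains $\mathbb Z$, and each of its elements is even or odd. Set

$$f(x;k)=\lim_nf_n(x+k_n).$$

The convergence is locally uniform in $x$.

For each $t>0$, the number of integers $l$ with $\max_{[l,l+1]}|f_n|>t$ is bounded in $n$. Listed in increasing order, they define a finite set $K_t\subset\mathbb Z^*$. Let Γ be the countable group generated by 1 and by $K_1,K_{1/2},K_{1/3},\dots$ Then $f(\cdot;k)=0$ for $k\notin\Gamma$. Consider the formal sums

$$F_x=\sum_{k\in\Gamma}f(x;k)z^k,$$

and let $\#F_x$ be the number of nonzero terms. The bound $|\{|f_n|>t\}|\le t^{-\alpha_n}\int|f_n|^{\alpha_n}$ yields

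$$\int_0^1\#F_x\,\mathrm dx\le2\lim_nQ_{\alpha_n}^\gamma(\psi_n).\tag{12}$$

Hence, $F_x$ lies in the group ring $\mathbb R[\Gamma]$ for all $x$ in a set $X$ of full measure. We take $X$ invariant under integer shifts, doubling, and halving. The lower bound on $\|f_n\|_\infty$ and continuity provide $y\in X$ with $F_y\ne0$.

The quotient $\Gamma/\mathbb Z$ is totally ordered, hence torsion-free. Finitely many elements of $\mathbb R[\Gamma]$ therefore have their exponents in a subgroup $\mathbb Z\oplus\mathbb Z^r$. We view them as trigonometric polynomials in $(\omega,\theta)\in[-\pi,\pi)^{1+r}$, with $z^1=\mathrm e^{-\mathrm j\omega}$. In particular, $\mathbb R[\Gamma]$ has a field of fractions. The operations $p^\pi$, $p^\uparrow$, and $\bar p$ extend to it by sending $z^k$ to $(-1)^kz^k$, $z^{2k}$, and $z^{-k}$, respectively.

Replace each exponent $k$ by $k_n$ and draw ω uniformly. For most $n$, any given mixed moment of such polynomials is then the same as under a uniform $(\omega,\theta)$. By (11), for $x\in X$, this substitution turns $F_x$ into a function whose $L_2$-distance to

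$$Z_{n,x}(\omega)=\sum_lf_n(x+l)z^l=\sum_l\hat f_n(\omega+2\pi l)\mathrm e^{\mathrm j(\omega+2\pi l)x}\tag{13}$$

tends to zero. This gives the following principle.

*Transfer principle:* Jointly with ω, finitely many $Z_{n,x}$ and their images under the three operations converge in law to the corresponding expressions in $F_x$. The same holds for quotients with a nonzero limiting denominator, because a nonzero trigonometric polynomial vanishes only on a null set. A closed condition on these quantities that holds with probability tending to 1 thus holds almost everywhere in the limit.

### C. The Limit Equations and Part 1

If $\Delta_n=0$, then $G_n=0$, and if $G_n=0$, then $Z_{n,y}=0$. The last event has probability tending to zero. Since $\Delta_n$ is integer-valued with mean 1, we have $\Delta_n=1$ and $G_n\ne0$ with probability tending to 1.

On that event, the relation $v_2=m_nv_1$ and (13) give

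$$Z_{n,x/2}^\uparrow+zZ_{n,(x+1)/2}^\uparrow=2^{1-\gamma}m_nZ_{n,x}.$$

The case $x=y$ identifies the limit of $m_n$ as a fraction $m$. By transfer,

$$F_{x/2}^\uparrow+zF_{(x+1)/2}^\uparrow=2^{1-\gamma}mF_x,\qquad x\in X.\tag{14}$$

The two terms on the left have even and odd exponents, respectively, so they cannot cancel. Taking $x=2y$ shows that $m\ne0$.

By (4), $(m_n^\pi-m_n)G_n=m_n^\pi$, with $0\le G_n\le1$. Hence, $|m^\pi|\le|m^\pi-m|$, so $m^\pi\ne m$, and $G_n$ converges jointly in law to

$$G=\frac{m^\pi}{m^\pi-m}.\tag{15}$$

This fraction satisfies $0\le G\le1$, $G+G^\pi=1$, and (4).

The $L_1$ bound gives $|\hat\psi_n(\omega)|\le C|\omega|^\gamma$, so $1-S_n(\omega)\le C|\omega|^{2\gamma}$ by (1). Where $\Delta_n=1$, the same bound holds for $\sum_{l\ne0}S_n(\omega+2\pi l)$. There, (3), (13), and the Cauchy–Schwarz inequality give, for small ω and uniformly in $n$ and $x$,

$$|\mathrm e^{-\mathrm j\omega x}Z_{n,x}-\hat f_n|\le C\sqrt{G_n}\,|\omega|^\gamma,\qquad|\hat f_n|=\sqrt{G_n}\,|\omega|^{-\gamma}\big(1+O(|\omega|^{2\gamma})\big).$$

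Put $P_x=\mathrm e^{-\mathrm j\omega x}F_x$. Eliminating $\hat f_n$ and transferring, we obtain, for small ω and $x\in X$,

$$|P_x-P_y|\le C|\omega|^{2\gamma}|P_y|,\tag{16}$$

$$\big||\omega|^{2\gamma}|P_y|^2-G\big|\le C|\omega|^{2\gamma}G.\tag{17}$$

For almost every fixed θ, both $G$ and $|P_y|^2$ are nonzero meromorphic functions of ω that are nonnegative on the real axis. Their orders at 0 are even. By (17), these orders differ by $2\gamma$, so γ is an integer. This proves Part 1.

### D. The Pieces Do Not Separate

From now on, $\gamma=N$ and the right-hand side of (12) is at most $4N-2$.

Call an element of $\Gamma/\mathbb Z$ a *cluster*. Choosing representatives $k_c$, write $F_x=\sum_cz^{k_c}F_x^c$ with ordinary Laurent polynomials $F_x^c$, and set $P_x^c=\mathrm e^{-\mathrm j\omega x}F_x^c$. Let ν be the least order at $\omega=0$ among the $P_y^c$. Squaring (16) and integrating over θ gives

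$$P_x^c=P_y^c+O(\omega^{2N+\nu})\quad\text{for all }c\text{ and all }x\in X.\tag{18}$$

Every cluster contains an even element. After integer shifts of the $\psi_n$, we may thus assume that ν is attained at $c=0$, with $k_0=0$. Then every $P_x^0$ has order exactly ν, so every $F_x$ meets cluster 0.

By Lemma 1, for almost every $x$, each cluster met by $F_x$ contributes at least $2N$ terms. Therefore, *the mean number of clusters met by $F_x$ is less than 2.*

Let $\operatorname{top}p$ and $\operatorname{bot}p$ be the largest and smallest clusters met by $p\ne0$. They are additive under products and extend to fractions. Put $\mu=\operatorname{top}m$, $\mu'=\operatorname{bot}m$, and $M(x)=\operatorname{top}F_x\ge0$. The function $M$ is measurable, 1-periodic, and countably valued. By (14),

$$2\max\{M(\tfrac x2),M(\tfrac{x+1}2)\}=\mu+M(x).\tag{19}$$

In particular, $M(2x)-\mu\ge2(M(x)-\mu)$. If $M(x)>\mu$, then $M(2^ix)$ is strictly increasing in $i$. By Poincaré recurrence for the doubling map, this happens only on a null set. Thus, $0\le M\le\mu$ almost everywhere. If $\mu>0$, then (19) also shows that $M>0$ on at least half of $[0,1)$.

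The symmetric statements hold for $\operatorname{bot}$ and $\mu'\le0$. If $\mu'<0<\mu$, the mean number of clusters is therefore at least 2, which is excluded.

Suppose that $\mu'=0<\mu$. Since $\operatorname{bot}\bar m=-\mu$, the second identity in (4) gives $2\operatorname{bot}G=-\mu$. By (15), $\operatorname{bot}(m^\pi-m)>0$. Let $p$ be the left-hand side of (14). For almost every $x$, we have $\operatorname{bot}p=\operatorname{bot}F_x=0$. The cluster-0 part of $p^\pi F_x-pF_x^\pi$ is then $(p^0)^\pi F_x^0-p^0(F_x^0)^\pi$, and it must vanish. With (18), this gives

$$\frac{(F_x^0)^\pi}{F_x^0}=\frac{P_{x/2}^0(2\omega)-P_{(x+1)/2}^0(2\omega)}{P_{x/2}^0(2\omega)+P_{(x+1)/2}^0(2\omega)}=O(\omega^{2N}).$$

So the even-indexed and the odd-indexed parts of $P_x^0$ both equal $\frac12P_x^0\,(1+O(\omega^{2N}))$. Lemma 1 applies to each. It gives $\#F_x\ge4N$ almost everywhere, contrary to (12). The case $\mu'<0=\mu$ is symmetric.

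We conclude that $\mu=\mu'=0$. By continuity, $f(\cdot;k)=0$ for $k\notin\mathbb Z$, so every $K_t$ lies in $\mathbb Z$. The bound on $\|r_{n,t}\|_1$ now shows that $f_n\to f=f(\cdot;0)$ in $L_1$ along the ultrafilter, and hence along a subsequence. Moreover, $f\in H^N$, and $m$ and $G$ are ordinary rational functions of $z$.

### E. The Support Is an Interval

Equation (19) also holds with $M(x)=\max\{t\in x+\mathbb Z:f(t)\ne0\}$ and with μ the degree of $m$ at infinity. If $M(x)>\mu$, then $M(2^ix)\to\infty$, so recurrence again gives $M\le\mu$ almost everywhere. The same argument applies to the minimum. Thus, $f$ has compact support.

Let $u=f^{(N)}$. Multiplying (14) by $\mathrm e^{-\mathrm j\omega x}$ and integrating over $[0,1)$ gives $\hat u(2\omega)=m\hat u$. Take $d,h,g,L$ from Lemma 2, and let $W$ be the difference between the extreme exponents of $d$. The hull of $u$ has length $W+L$, and $f\ne0$ almost everywhere on $\{u\ne0\}$.

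On a gap between the intervals of Lemma 2, $f$ is a polynomial. Suppose that it is zero. Then $f$ and $d$ split into left and right parts, with $\hat f_\pm=(d_\pm/d)\hat f$. The sums $P_x^\pm=(d_\pm/d)P_x$ formed from $f_\pm$ are nonzero and satisfy (16). Lemma 1 again gives $\#F_x\ge4N$ almost everywhere, which is impossible.

Therefore, $f\ne0$ almost everywhere on the whole hull, and (12) becomes

$$W+L\le4N-2.\tag{20}$$

### F. Identification of the Limit

Let $\Pi=G/|d|^2$. Since $m=d^\uparrow h/d$, (4) and $G+G^\pi=1$ give

$$|h|^2\Pi=\Pi^\uparrow G^\pi,\qquad\Pi^\uparrow=|h|^2\Pi+|h^\pi|^2\Pi^\pi.\tag{21}$$

Let Σ be the finite set of poles of Π in $\mathbb C\setminus\{0\}$. By (21), each element of Σ is the square of an element of Σ. Squaring thus permutes Σ, which must lie on the unit circle. Since $G=\Pi|d|^2$ is bounded there, $G$ is a trigonometric polynomial.

Comparing degrees at infinity in (4) gives $2\deg G=W+L$, so $\deg G\le2N-1$ by (20). By (17) and $G+G^\pi=1$, the difference $G-G_N$ has zeros of order $2N$ at 0 and π. Hence, $G=G_N$.

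We next show that $\Pi=1$.

- If $\Pi[z]=0$ with $z\ne0$, then $G[z]=0$ and $G^\pi[z]=1$, so $\Pi[z^2]=0$. As there are finitely many zeros, $|z|=1$, and so $z=1$.
- If $z\in\Sigma$, then $z^2\in\Sigma$ and $-z\notin\Sigma$. The identity $|h^\pi|^2\Pi^\pi=\Pi^\uparrow G$ forces $G[z]=0$, so again $z=1$.
- Since $\hat f=\int_0^1P_x\,\mathrm dx$, (16) and (17) give $|\hat g|^2/\Pi=|\hat u|^2/G\to1$ as $\omega\to0$. Thus, $\Pi[1]=1$.

So Π is a monomial that is nonnegative on the circle, and $\Pi=1$.

It follows that $|d|^2=G_N$ and $|h|^2=G_N^\pi$. The first identity in (4) becomes $h\bar d+h^\pi\overline{d^\pi}=0$. By coprimality, $h^\pi$ divides $\bar d$. The quotient has modulus 1, so it is $\pm z^k$, and the same identity makes $k$ odd. Thus, $\hat u=\hat\psi(2\cdot)$ with ψ as in (5). ∎

## Appendix C
## Proof of Theorem 2

Suppose that there are wavelets $\psi_n$ and exponents $\alpha_n\le\beta$ such that $0<\epsilon_n=\|\phi_n-\phi\|_1\to0$ and $Q_{\alpha_n}^N(\psi_n)\le Q_{\alpha_n}^N(\psi)$. Put $\delta_n=(\phi_n-\phi)/\epsilon_n$. Let $I$ be the hull of $\phi$, of length $L=2N-1$.

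### A. Regularity of the Perturbation

We have $|\hat\psi_n-\hat\psi|\le\epsilon_n|\omega|^N$. By (1), $S_n-S=O(\epsilon_n)$ on compact sets. Since $S>0$ on $[-\pi,\pi]$, we get $\Delta_n>0$ almost everywhere for large $n$. Thus, $\Delta_n=1$ and $\psi_n$ comes from an MRA.

Let $\Phi_n$ be the Fourier transform of its scaling function, multiplied by a periodic phase so that $\Phi_n=\sqrt{S_n}$ on $(-\pi,\pi)$. Write $\Phi_n(2\omega)=A_n\Phi_n(\omega)$ and $\hat\psi_n(2\omega)=B_n\Phi_n(\omega)$ with periodic filters. Define $\Phi,A,B$ in the same way for ψ.

On $(-\pi,\pi)$, we have $B_n=\hat\psi_n(2\cdot)/\sqrt{S_n}$. On $(-\frac\pi2,\frac\pi2)$, the unitarity of the filter matrix gives

$$A_n=\sqrt{S_n(2\cdot)/S_n},\qquad A_n^\pi=-A_n\overline{B_n}\big/\overline{B_n^\pi},\qquad|B_n^\pi|=A_n.$$

All denominators are bounded away from zero, so $\|A_n-A\|_\infty+\|B_n-B\|_\infty\le C\epsilon_n$.

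Consider the norm $\|\Theta\|_*^2=\operatorname{ess\,sup}_\omega\sum_k|\Theta(\omega+2\pi k)|^2$. For a periodic $p$, the map $\Theta\mapsto(p\Theta)(\cdot/2)$ has norm at most $\operatorname{ess\,sup}(|p|^2+|p^\pi|^2)^{1/2}$. Let $e_i$ be the norm of $\Phi_n-\Phi$ restricted to $|\omega|<2^i\pi$. Then $e_0\le C\epsilon_n$, and the identity

$$(\Phi_n-\Phi)(2\cdot)=A_n(\Phi_n-\Phi)+(A_n-A)\Phi$$

gives $e_{i+1}\le e_i+C\epsilon_n$. One more step with $B_n$ yields

$$\int_{|\omega|<2^i\pi}|\hat\psi_n-\hat\psi|^2\le C(i+1)^2\epsilon_n^2.$$

Together with $|\hat\delta_n|\le1$, this shows that $(\delta_n)$ is bounded in $H^{3/4}$. It is therefore uniformly bounded and equicontinuous.

### B. The Limit Perturbation Is Supported in $I$

For $s\ne0$ and $0<\alpha<1$, we have $|s|^\alpha-|s+t|^\alpha\le|t|^\alpha\min(1,|t/s|)^{1-\alpha}$. Dividing the assumed inequality between the criteria by $\epsilon_n^{\alpha_n}$ thus gives

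$$\int_{\mathbb R\setminus I}|\delta_n|^{\alpha_n}\le C\int_I\min\Big(1,\frac{C\epsilon_n}{|\phi|}\Big)^{1-\beta}.$$

The right-hand side tends to zero because $\phi\ne0$ almost everywhere on $I$. By uniform boundedness, $\int_{\mathbb R\setminus I}|\delta_n|\to0$. By the Arzelà–Ascoli theorem, a subsequence of $(\delta_n)$ converges in $L_1$ to a real δ supported in $I$, with $\|\delta\|_1=1$. We now show that $\delta=0$.

### C. The Modulus Does Not Vary

Divided by $\epsilon_n$, the differences $|\hat\psi_n|^2-|\hat\psi|^2$ and $S_n-S$ converge to

$$R(\omega)=\omega^{2N}\big(\hat\delta(\omega)\hat\phi(-\omega)+\hat\delta(-\omega)\hat\phi(\omega)\big),\qquad\dot S(\omega)=-\sum_{i\le0}R(2^i\omega).$$

Both functions are entire and bounded by $C|\omega|^{2N}\mathrm e^{L|\operatorname{Im}\omega|}$. By (3) on $[-\pi,\pi]$, the quotient $(G_n-G_N)/\epsilon_n$ has a periodic limit $\dot G$. It satisfies $\dot G=O(\omega^{2N})$, $\dot G+\dot G^\pi=0$, and

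$$\dot G(\omega)S(\omega)=R(2\omega)-G_N(\omega)\dot S(\omega).\tag{22}$$

Thus, $\dot G$ extends to a periodic meromorphic function, which has no poles by (6).

By the Paley–Wiener–Schwartz theorem, the right-hand side of (22) is the transform of a distribution supported in $[-2L,2L]$. The function $S$ is the transform of a function with hull $[-L,L]$. By the division rule, $\dot G$ is a trigonometric polynomial of degree at most $2N-1$. It has $4N$ zeros per period, so $\dot G=0$.

Consequently, $\dot S(2\omega)=\dot S(\omega)-R(2\omega)=(1-G_N(\omega))\dot S(\omega)$. The function $S$ satisfies the same dilation equation. The ratio $\dot S/S$ is thus invariant under doubling and vanishes at 0. Hence, $\dot S=0$ and $R=0$.

### D. The Phase Does Not Vary

Since $R=0$, the meromorphic function $\Lambda=\hat\delta/\hat\phi$ is odd and purely imaginary on $\mathbb R$. Put $\rho(\omega)=\Lambda(2\omega)-\Lambda(\omega)$.

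By (4), $m_n^\pi/m_n=-G_n/G_n^\pi$, where $m_n(\omega)=\hat\psi_n(4\omega)/\hat\psi_n(2\omega)$. Expand this identity to first order in $\epsilon_n$ at a generic ω. Since $\dot G=0$, we find $\rho(2\omega+2\pi)=\rho(2\omega)$. So ρ is $2\pi$-periodic. It has no real poles, because $\hat\phi$ has no zeros in $[-2\pi,2\pi]$.

Suppose that ρ has a nonreal pole, and choose one, ζ, with $|\operatorname{Im}\zeta|$ minimal. We have $\Lambda(2\omega)=\sum_{i\ge0}\rho(2^{-i}\omega)$, and only the term $i=0$ is singular at $\omega=\zeta+2\pi k$. Hence, Λ has a pole at each $2\zeta+4\pi k$, and

$$0=\hat\psi(2\zeta+4\pi k)=d(\zeta)\hat g(\zeta+2\pi k),\qquad k\in\mathbb Z.$$

By (6), $d(\zeta)=0$. As ρ is imaginary on $\mathbb R$, the point $\bar\zeta$ is also a pole, and so $d(\bar\zeta)=0$. Then $G_N(\omega)=d(\omega)\overline{d(\bar\omega)}$ has a double zero at ζ. This is impossible, since $G_N'=c_N\sin^{2N-1}$ has only real zeros.

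Therefore, ρ is entire. It satisfies

$$\rho(\omega)\hat\phi(\omega)\hat\phi(2\omega)=\hat\delta(2\omega)\hat\phi(\omega)-\hat\delta(\omega)\hat\phi(2\omega).$$

The right-hand side is the transform of a function supported in $I+2I$. By Titchmarsh's theorem, $\hat\phi(\omega)\hat\phi(2\omega)$ is the transform of a function whose hull is exactly $I+2I$. The division rule makes ρ constant, so $\rho=\rho(0)=0$. Hence, $\Lambda=0$ and $\delta=0$, which contradicts $\|\delta\|_1=1$. ∎

## Appendix D
## Proof of Proposition 1

We have $\frac12\le c_N\le2N$. For $\psi\in\mathcal D_N$, (3) gives

$$|\hat\psi(\omega)|\le\sqrt{G_N(\omega/2)}\le\min(1,b_N|\omega|^N),\qquad b_N=2^{-N}\sqrt{\tfrac{c_N}{2N}},\tag{23}$$

with asymptotic equality at $\omega=0$.

1) For $\gamma=N\ge2$, (23) yields $\|\phi\|_1\ge|\hat\phi(0)|=b_N$. Splitting $\int|\hat\phi|$ at $|\omega|=4$ gives $\|\phi\|_\infty\le Cb_N$. Hence, $Q_\alpha^N(\psi)\ge b_N(Cb_N)^{\alpha-1}$, and $\|\phi\|_\alpha$ is at least a constant times $2^{-N}N^{-1/2}$.

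Now take a real Meyer wavelet whose transform is smooth and supported in $\frac{2\pi}3\le|\omega|\le\frac{8\pi}3$. Fix an integer $p>1/\alpha$. Integration by parts bounds its $N$-fold integral by $CN^p(\frac3{2\pi})^N(1+|x|)^{-p}$. The claim follows because $\frac3{2\pi}<\frac12$.

2) Take $\psi\in\mathcal D_K$ supported in $[0,2K]$, with $K=\lceil\gamma+2/\alpha\rceil$. By (23), $\|\phi\|_2\le C$. Up to a constant factor, $\phi(x)=\int(x-t)_+^{\gamma-1}\psi(t)\,\mathrm dt$, which vanishes for $x<0$. For $x\ge4K$, the binomial series and the $K$ vanishing moments give $|\phi(x)|\le CK^\gamma(2K/x)^{K+1-\gamma}$. Since $\alpha(K+1-\gamma)\ge2$,

$$Q_\alpha^\gamma(\psi)\le4K+\|\phi\|_2^2+(CK^\gamma)^\alpha K\le C_\gamma/\alpha.\qquad∎$$
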